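# How Much Does It Cost to Stay Linear? Tight Query Bounds for Properly Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must identify an unknown halfspace on a known set of $m$ points in $\mathbb R^d$. It repeatedly proposes a classifier and is shown a point that the proposal mislabels. If any classifier may be proposed, $O(d\log m)$ rounds suffice. If every proposal must itself be a halfspace, the best general bound, dating from the 1990s, is $O(d^2\log m)$. The known lower bound is $\Omega(d\log(m/d))$.

We show that the extra factor of $d$ is necessary. The worst-case number of proper equivalence queries is $\Theta(d^2\log m)$ for $m\ge d^{2+\delta}$, for any fixed $\delta>0$, and $\Theta(m)$ for $m\le d^2$. If the learner may also ask for labels of domain points, the answer for $m\ge d^5$ is $\Theta(d^2\log m/\log d)$. The lower bounds hold for randomized learners. They build on the technique of Haghifam, Patel, Blum, Fanti and Ziani for fixing a hidden symbol in a linear program with a single inequality.

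## 1 Introduction

Many classifiers are improved through corrections: a model is deployed, someone reports an error, and the model is replaced. The classical way to limit the number of corrections is to deploy the majority vote of all models consistent with the reports so far [Lit88]. Each error then removes half of the candidates.

A majority vote of linear classifiers, however, is usually not linear. It cannot be used by a system that must be able to exhibit a weight vector at all times. The known guarantee for learners that stay linear is worse by a factor of the dimension. This leads to the question we study: *Does a learner pay for having to propose halfspaces, or is the loss an artifact of the known algorithms?*

### 1.1 When Must Every Hypothesis Be a Halfspace?

Let $h_w(x)=+1$ if $\langle w,x\rangle\ge0$, and $h_w(x)=-1$ otherwise. A bias term costs one more coordinate. A learner is *proper* if all of its hypotheses have the form $h_w$. The restriction arises in two familiar settings.

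**Example 1 (Online prediction with a linear model).** A deterministic online learner keeps a weight vector and updates it after each mistake, as Perceptron and Winnow do. On a finite domain, the best mistake bound of any such learner equals the optimal number of proper equivalence queries, minus one [Lit88, HLM21].

**Example 2 (Constraint generation).** A linear program consists of an unknown subset of a known list of $m$ inequalities. A solver proposes a point, and a separation oracle returns a violated inequality. Here properness is built into the problem. We prove our lower bounds directly in this form.

### 1.2 Problem Formalization

The learner knows a finite domain $\mathcal X\subset\mathbb R^d$, and a teacher holds a target $h_{w^\star}$. Following [Ang88], there are two kinds of queries.

- An *equivalence query* is a vector $w$. If $h_w=h_{w^\star}$ on $\mathcal X$, the learner *succeeds*. Otherwise the teacher returns a point of $\mathcal X$ on which they differ. Its choice may depend on all queries so far, including $w$.
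- A *membership query* is a point $x\in\mathcal X$. The teacher returns $h_{w^\star}(x)$.

**Definition 1.1 (Proper query complexity).** $\mathsf{EQ}(d,m)$ is the least $Q$ such that, for every $\mathcal X\subset\mathbb R^d$ with $|\mathcal X|\le m$, some deterministic learner succeeds within $Q$ equivalence queries against every target and teacher. $\mathsf{MEQ}(d,m)$ is defined in the same way, with both kinds of queries allowed and counted. The versions $\mathsf{EQ}^{\rm rand}$ and $\mathsf{MEQ}^{\rm rand}$ allow randomized learners that succeed with probability at least $2/3$.

Computation is unrestricted throughout.

> **Is the proper query complexity of halfspaces on $m$ points of order $d\log m$, of order $d^2\log m$, or in between?**

### 1.3 Our Results

Table 1 summarizes the answers. The lower bounds are our contribution. The upper bounds are known, and we include their short proofs.

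| Queries | Upper bound | Previous lower bound | Our lower bound |
|---|---|---|---|
| Equivalence | $\min\{m,\ d^2\log m\}$ | $d\log(m/d)$ | $d^2\log(1+m/d^2)$ |
| Equivalence and membership | $d^2\log m/\log d$ | $d\log(m/d)$ | $d^2\log m/\log d$, for $m\ge d^5$ |

*Table 1: Worst-case proper query complexity, up to universal constants.*

#### 1.3.1 Equivalence Queries

**Theorem 1.2 (Informal version of Theorems 3.1 and 3.6).** For every fixed $\delta>0$, both $\mathsf{EQ}(d,m)$ and $\mathsf{EQ}^{\rm rand}(d,m)$ are $\Theta(d^2\log m)$ when $m\ge d^{2+\delta}$. Both are $\Theta(m)$ when $m\le d^2$.

The theorem and its proof have three consequences.

- **Properness costs a factor of $d$.** Majority votes need only $O(d\log m)$ queries on every domain.
- **Memorization can be optimal.** For $m\le d^2$, there are domains on which every proper learner can be forced to receive a constant fraction of the points as counterexamples.
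- **Sparse data are already hard.** On the vectors in $\{-1,0,1\}^d$ with at most three nonzero entries, proper learning takes $\Omega(d^2/\log d)$ queries (Corollary 3.5). Improper learning takes $O(d\log d)$.

#### 1.3.2 Equivalence and Membership Queries

**Theorem 1.3 (Informal version of Theorems 4.1 and 4.5).** For $m\ge d^5$, both $\mathsf{MEQ}(d,m)$ and $\mathsf{MEQ}^{\rm rand}(d,m)$ are $\Theta(d^2\log m/\log d)$.

- **Membership queries save a logarithmic factor.** In this range they lower the worst-case complexity by exactly $\Theta(\log d)$.
- **Leaving the domain saves much more.** A learner that may ask for the label of any point of $\mathbb R^d$ needs only $\tilde O(d\log m)$ queries [HKLM20].

**Ranges that remain open.** For equivalence queries with $d^2\ll m\le d^{2+o(1)}$, our bounds differ by a factor of at most $O(\log d)$. With membership queries, we do not determine the complexity for $m<d^5$.

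### 1.4 Technical Overview

We start from the halfspace lower bound of Haghifam, Patel, Blum, Fanti and Ziani [HPBFZ26] for private two-party testing. They design a linear program and turn its inequalities into data points. Each secret symbol is a vertex on a parabola, selected by one tangent inequality that they call a *pin*. A larger alphabet enlarges the domain but leaves the dimension unchanged. We use pins to make one set of variables host many successive search problems.

#### 1.4.1 Equivalence Queries: Reusing a Simplex

Suppose that $\lambda_1+\dots+\lambda_k\ge1$, and that the target places almost all of its mass on one hidden *winner*. Every proposal satisfying this inequality has a coordinate of size at least $1/k$. Unless that coordinate is the winner, the teacher can reply that it is tiny. Finding the winner takes $\Omega(k)$ queries.

Independent copies of this game give only one query per dimension. Instead, once the winner is known, the teacher pins it with one upper bound. The same sum constraint then forces a much smaller mass onto the other coordinates, and the game restarts at that scale. Each stage costs $\Omega(k)$ queries and uses up only one coordinate, which gives $\Omega(k^2)$ queries.

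To gain the logarithmic factor, each candidate also carries one of $q$ symbols. The teacher makes the learner finish a binary search for that symbol before saying whether the candidate wins.

#### 1.4.2 Membership Queries: Pins as Guards

Membership queries defeat this construction, since binary search locates the scale of every coordinate. We therefore give each stage a secret key, stored on a parabola. The slack of the pin for a guessed key is almost zero if the guess is right, and large otherwise. We add this slack to every inequality of the stage, so a query with the wrong key reveals only that the key is wrong.

Writing several keys at different scales on the same parabola allows $\Theta(d\log m/\log d)$ stages in dimension $d$. Each costs $\Omega(d)$ queries.

### 1.5 Related Work

**Exact Learning of Halfspaces.** The $O(d^2\log m)$ bound for arbitrary point sets goes back to Maass and Turán [MT94]; see also [EK17, Section 5.1]. On the grid $[N]^d$, Maass and Turán prove bounds of $\Omega(d^2\log N)$ and $O(d^2\log(dN))$. There $\log m=d\log N$, so properness costs at most a logarithmic factor on grids. For general $m$, the best published lower bound we know of is $\Omega(d\log(m/d))$. It comes from $\Theta(d)$ independent thresholds and also holds for improper learners.

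**General Concept Classes.** A finite class $\mathcal C$ with dual Helly number $K$ can be learned with $O(K\log|\mathcal C|)$ proper equivalence queries [BCGS02]. Hanneke, Livni and Moran [HLM21] prove $O(LK\log K)$, where $L$ is the Littlestone dimension. They note that some classes need $\Omega(LK)$ queries, while others need only $O(\max\{L,K\})$. Our result places halfspaces on worst-case domains in the first group. The general upper bounds with membership queries are due to [Heg95, HPRW96]. The teacher's freedom matters: with random counterexamples, $O(\log|\mathcal C|)$ proper queries suffice in expectation [AD17].

**Convex Feasibility and Communication.** The classical bisection adversary for separation oracles [NY83] gives only $\Omega(d\log(m/d))$ when limited to $m$ possible cuts. Basu, Kerger and Molinaro [BKM25] prove lower bounds for first-order oracles that answer with single bits, whereas our oracle returns a whole inequality. Braverman, Kol, Moran and Saxena [BKMS19] ask about a similar factor of $d$ in two-party communication. Our bounds do not transfer to that model, where the parties choose which examples to send.

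**Sources of the Techniques.** The passage from inequalities to points, the pins and the parabola encoding are taken from [HPBFZ26]. We do not need their expander codes. A single stage is a geometric form of Angluin's adversary for singletons [Ang88]. Nesting hard instances at decreasing scales is a familiar device, used for example in [CGJS22], and hidden addresses appear in the separations of [MT92]. What is new here is the reuse of the same coordinates by all stages, and the use of a pin's slack as a guard.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, with $[0]=\varnothing$, and $\log$ for the base-two logarithm. The *version space* is the set of halfspace labelings of $\mathcal X$ consistent with all answers so far. Appendix A states the standard facts we use.

### 2.2 From Linear Constraints to Labeled Points

A *constraint game* has a finite public catalogue $\mathcal G$ of inequalities $\langle a,y\rangle+b\ge0$ on $y\in\mathbb R^p$, and a hidden target $y^\star$. An oracle *refutes* a proposal $y$ by returning a member of $\mathcal G$ that $y^\star$ satisfies and $y$ violates. A *lookup* asks whether $y^\star$ satisfies a given member of $\mathcal G$, and is answered truthfully.

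**Lemma 2.1.** Suppose there are a random target and an oracle such that every deterministic algorithm making at most $Q$ queries has all its proposals refuted with probability at least $1-\beta$. Then for every $d>p$ there is a domain of at most $|\mathcal G|+1$ points in $\mathbb R^d$ on which no randomized learner can guarantee success probability above $\beta$ within $Q$ queries. If the assumption allows lookups, the conclusion allows membership queries.

*Proof.* Take the point $(a,b)$ for each inequality, together with the anchor $-e_{p+1}$, and pad with zeros to dimension $d$. The padded coordinates of a hypothesis are irrelevant. Let $w^\star=(y^\star,1)$.

Consider an equivalence query $w=(v,\tau)$. If $\tau\le0$, the anchor is a counterexample for every $y^\star$, and we return it. Otherwise $h_w((a,b))=+1$ exactly when $y=v/\tau$ satisfies the inequality, so a refutation of $y$ is a counterexample to $w$. If the oracle does not refute $y$, we give any valid answer. A membership query is either a lookup or asks for the known label of the anchor.

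For each fixing of the learner's coins, the success probability over the hidden randomness is thus at most $\beta$. By averaging, some fixing of the hidden randomness gives a target and teacher against which the randomized learner succeeds with probability at most $\beta$. ∎

## 3 Equivalence Queries

### 3.1 Lower bound for equivalence queries

**Theorem 3.1.** There is a universal $c>0$ such that, for all $d\ge17$ and $m\ge64$,
$$\mathsf{EQ}^{\rm rand}(d,m)\ \ge\ c\,d^2\log(1+m/d^2).$$

**Step 1: the catalogue.** Fix a multiple of four $k\ge8$, a number of stages $1\le n\le k/2$, and an integer $\ell\ge0$. Put $q=2^\ell$ and $\rho_i=(4kq)^{-i}$. The $2k$ variables are $y=(\lambda_j,z_j)_{j\in[k]}$, and the inequalities are
$$
\begin{aligned}
\mathsf{Sum}:&\quad \textstyle\sum_j\lambda_j\ge\sum_{i=1}^n\rho_i,\\
\mathsf{Cap}(i,j):&\quad \lambda_j\le\rho_i &&(i\in[n+1],\ j\in[k]),\\
\mathsf{Low}(i,j,\theta):&\quad z_j\le(\theta-1)\lambda_j+q\rho_{i+1} &&(i\in[n],\ j\in[k],\ \theta\in[q-1]),\\
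\mathsf{High}(i,j,\theta):&\quad z_j\ge\theta\lambda_j-q\rho_{i+1} &&(i\in[n],\ j\in[k],\ \theta\in[q-1]).
\end{aligned}
$$
Their number satisfies
$$|\mathcal G|+1\le 2+k+k^2/2+k^2(q-1)\le k^2q.\tag{1}$$

**Step 2: the target.** Choose distinct winners $j_1,\dots,j_n\in[k]$ uniformly at random. Choose independent uniform symbols $s_{i,j}\in\{0,\dots,q-1\}$ for all $i\in[n]$ and $j\in[k]$. Set
$$\lambda^\star_{j_i}=\rho_i,\qquad z^\star_{j_i}=s_{i,j_i}\,\rho_i\qquad(i\in[n]),$$
and set all other variables to zero. The symbols $s_{i,j}$ with $j\ne j_i$ are decoys. The next lemma shows that the oracle may treat them as real.

**Lemma 3.2 (Valid replies).** The target satisfies $\mathsf{Sum}$ and every $\mathsf{Cap}(i,j_i)$. For $i\in[n]$ and $j\notin\{j_1,\dots,j_{i-1}\}$, it also satisfies:

1. $\mathsf{Cap}(i+1,j)$, if $j\ne j_i$;
2. $\mathsf{Low}(i,j,\theta)$, if $s_{i,j}<\theta$;
3. $\mathsf{High}(i,j,\theta)$, if $s_{i,j}\ge\theta$.

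*Proof.* $\mathsf{Sum}$ and $\mathsf{Cap}(i,j_i)$ hold with equality. If $j=j_i$, then $z^\star_j=s_{i,j}\lambda^\star_j$, which gives items 2 and 3. If $j\ne j_i$, then $0\le\lambda_j^\star\le\rho_{i+1}$ and $0\le z^\star_j\le q\rho_{i+1}$. This gives item 1, and both $\mathsf{Low}(i,j,\theta)$ and $\mathsf{High}(i,j,\theta)$ hold for every $\theta$. ∎

**Step 3: the oracle.** The oracle keeps a list $\mathcal L$ of inequalities, initially $\{\mathsf{Sum}\}$. Stage $i$ begins with the candidate set $A=[k]\setminus\{j_1,\dots,j_{i-1}\}$. To *end* stage $i$, the oracle discloses $j_i$, adds the pin $\mathsf{Cap}(i,j_i)$ to $\mathcal L$, and begins the next stage. It gives up when stage $n$ ends.

> **Algorithm 1: Refuting a proposal $y$.** Repeat the following, where $i$ is the current stage.
>
> 1. If $y$ violates a member of $\mathcal L$, return the first such member.
> 2. Let $j$ be the smallest element of $A$ with $\lambda_j>2q\rho_{i+1}$.
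> 3. *(Bit step.)* If $s_{i,j}$ is not fully disclosed, let $\theta$ be the first value in the upper half of its remaining interval. Disclose whether $s_{i,j}\ge\theta$. Add $\mathsf{High}(i,j,\theta)$ to $\mathcal L$ if so, and $\mathsf{Low}(i,j,\theta)$ if not.
> 4. *(Winner step.)* Otherwise, disclose whether $j=j_i$. On a *hit*, end the stage. On a *miss*, remove $j$ from $A$ and add $\mathsf{Cap}(i+1,j)$ to $\mathcal L$. If the stage has now had $k/4$ misses, end it.

By Lemma 3.2, the target always satisfies $\mathcal L$. We check that line 2 is well defined.

**Lemma 3.3 (A large candidate exists).** If $y$ satisfies $\mathcal L$ during stage $i$, then $\lambda_j>2q\rho_{i+1}$ for some $j\in A$.

*Proof.* The pins give $\lambda_{j_{i'}}\le\rho_{i'}$ for $i'<i$. Each coordinate removed from $A$ during this stage has $\lambda_j\le\rho_{i+1}$. If the claim failed, we would have
$$\sum_j\lambda_j\le\sum_{i'<i}\rho_{i'}+2kq\rho_{i+1}=\sum_{i'<i}\rho_{i'}+\frac{\rho_i}2,$$
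contradicting $\mathsf{Sum}$. ∎

**Step 4: the rate of progress.**

**Lemma 3.4.** Against any deterministic algorithm making at most $Q$ proposals, the oracle gives up with probability at most
$$\frac{16Q}{nk(\ell+1)}.$$

*Proof.* All proposals and all choices of the oracle are functions of the information disclosed so far. Conditioned on that information, the undisclosed bits of the symbols are uniform, and $j_i$ is uniform on $A$. At every step, $|A|>k-n-k/4\ge k/4$. A winner step is therefore a hit with conditional probability at most $4/k\le1/2$.

We claim that every step adds an inequality violated by $y$ with conditional probability at least $1/2$. Together, $\mathsf{Low}(i,j,\theta)$ and $\mathsf{High}(i,j,\theta)$ imply $\lambda_j\le2q\rho_{i+1}$. So $y$ violates at least one of them, and a bit step adds each with probability $1/2$. In a winner step, a miss adds $\mathsf{Cap}(i+1,j)$, which $y$ violates.

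Such a step is the last one of its query. If $S$ is the total number of steps, Lemma A.3 therefore gives $\mathbb E[S]\le2Q$.

Let $W$ be the number of winner steps. Each pair $(i,j)$ has at most one, and it is preceded by $\ell$ bit steps for that pair. Hence $W\le S/(\ell+1)$. By Lemma A.3, the expected number of hits is at most $4\mathbb E[W]/k$. At most $4W/k$ stages end through misses. The expected number of ended stages is thus at most
$$\frac{8\,\mathbb E[W]}k\le\frac{16Q}{k(\ell+1)}.$$
Giving up requires $n$ ended stages, so Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Let $k$ be the largest multiple of four that is at most $\min\{(d-1)/2,\sqrt m\}$. Then $k\ge8$, and $k$ is at least half of this minimum. Let $n=k/2$, and let $q=2^\ell$ be the largest power of two with $k^2q\le m$.

The oracle refutes every proposal until it gives up. By (1) and Lemmas 2.1 and 3.4, success probability $2/3$ requires
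$$Q\ge k^2(\ell+1)/48.$$

If $\sqrt m\ge(d-1)/2$, then $d/5\le k\le d$ and $1+m/d^2\le1+2q\le4^{\ell+1}$, which gives the claim. Otherwise $k^2\ge m/4$, so $Q\ge m/192$. The claim then follows from $d^2\ln(1+m/d^2)\le m$. ∎

The exponentially small numbers in the catalogue can be removed at the cost of a logarithmic factor.

**Corollary 3.5 (Sparse domains).** Let $d\ge56$, and let $\mathcal X$ consist of the vectors in $\{-1,0,1\}^d$ with at most three nonzero entries. Every randomized proper learner on $\mathcal X$ needs $\Omega(d^2/\log d)$ equivalence queries.

*Proof.* Let $k$ be the largest power of two with $7k\le d$. Take $\ell=0$, $b=\log(4k)$ and $n=\lfloor k/b\rfloor$, so that $\rho_i=2^{-bi}$.

Introduce variables $t_s,t'_s$ for $1\le s\le b(n+1)$, with equations $t_s=t'_s$ and $t_s+t'_s=t_{s-1}$, where $t_0=1$. These force $t_{bi}=\rho_i$. Introduce one variable and one defining equation for each partial sum of $\sum_j\lambda_j$ and of $\sum_{i\le n}t_{bi}$. Since $b(n+1)\le2k$, there are fewer than $7k$ variables in all.

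Extend the target so that it satisfies these equations. Write each equation as two inequalities, and put them in $\mathcal L$ at the start. Express $\mathsf{Sum}$ and each cap as a comparison of two variables. Every inequality now has at most three terms, with coefficients $\pm1$, so the points of Lemma 2.1 lie in $\mathcal X$.

A proposal that violates an equation is refuted at once. Any other proposal is handled as before, and the counterexamples remain valid on the larger domain $\mathcal X$. Lemma 3.4 gives $Q\ge nk/24=\Omega(d^2/\log d)$. ∎

### 3.2 Algorithm for Equivalence Queries

**Theorem 3.6 ([MT94]; see also [BCGS02]).** $\mathsf{EQ}(d,m)\le1+\min\{m,\ d(d+1)\ln(m+1)\}$.

*Proof.* Let $V$ be the version space. Call a labeled point *safe* if fewer than $|V|/(d+1)$ members of $V$ disagree with it. By a union bound, any $d+1$ safe labeled points agree with some member of $V$. By Lemma A.1, some halfspace agrees with all safe labeled points. The learner proposes it.

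A counterexample, with its true label, is not safe. It therefore removes at least a $1/(d+1)$ fraction of $V$. By Lemma A.2, this happens at most $d(d+1)\ln(m+1)$ times. Earlier counterexamples are safe, so no point is returned twice. ∎

## 4 Equivalence and Membership Queries

### 4.1 Lower bound with membership queries

**Theorem 4.1.** There is a universal $c>0$ such that, for all $d\ge17$ and $m\ge d^5$,
$$\mathsf{MEQ}^{\rm rand}(d,m)\ \ge\ c\,\frac{d^2\log m}{\log d}.$$

Besides adding guards, we drop the symbols $s_{i,j}$. The dependence on $m$ now comes from letting each coordinate win up to $r$ stages.

**Step 1: the target.** Fix a multiple of four $k\ge8$ and an integer $r\ge1$. Put
$$K=\frac k2,\qquad n=Kr,\qquad N=\frac{k^2}4,\qquad \rho_i=(4k)^{-i},\qquad \eta=\frac{\rho_{n+1}}{2N}.$$
For a set $I$ of stages, let $\rho(I)=\sum_{i\in I}\rho_i$. The $2k$ variables are $\lambda_1,\dots,\lambda_k$ and $K$ *registers* $p_1,\dots,p_K\in\mathbb R^2$.

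A coordinate is *eligible* at stage $i$ if it has won fewer than $r$ earlier stages. At most $(n-1)/r<k/2$ coordinates are ineligible. For $i=1,\dots,n$, choose the winner $j_i$ uniformly among the eligible coordinates. Set
$$\lambda_j^\star=\rho(\{i:j_i=j\}).$$

Independently, give each register $c$ a uniform word $a^c\in\{0,\dots,N-1\}^r$. For a word $u$, let $\operatorname{val}(u)=\sum_s u_s\eta^s$. Set
$$p_c^\star=\big(\operatorname{val}(a^c),\ \operatorname{val}(a^c)^2\big).$$
Write each stage as $i=(t(i)-1)K+c(i)$, with $c(i)\in[K]$ and $t(i)\in[r]$. Its *key* $\kappa_i$ is the prefix of $a^{c(i)}$ of length $t(i)$, and $a_i$ denotes the last letter of $\kappa_i$. The letters $a_1,\dots,a_n$ are independent, and $a_1,\dots,a_i$ determine $\kappa_1,\dots,\kappa_i$.

**Step 2: guards.** For a stage $i$ and a word $u$ of length $t=t(i)$, define the affine function
$$G_{i,u}(y)=4\eta^{-2t}\Big(p_{c(i)}^{(2)}-2\operatorname{val}(u)\,p_{c(i)}^{(1)}+\operatorname{val}(u)^2\Big).$$
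This is the rescaled slack of the tangent to the parabola at $\operatorname{val}(u)$.

**Lemma 4.2 (Guards recognize keys).** If $u=\kappa_i$, then $0\le G_{i,u}(y^\star)\le\rho_{n+1}$. Otherwise $G_{i,u}(y^\star)\ge1$.

*Proof.* We have $G_{i,u}(y^\star)=4\eta^{-2t}\Delta^2$, where $\Delta=\operatorname{val}(a^{c(i)})-\operatorname{val}(u)$. Since $N\eta\le1/2$, the positions after any position $s$ contribute at most
$$\frac{(N-1)\eta^{s+1}}{1-\eta}\le N\eta^{s+1}$$
to $|\Delta|$.

If $u=\kappa_i$, then $|\Delta|\le N\eta^{t+1}$, so $G_{i,u}(y^\star)\le4N^2\eta^2\le\rho_{n+1}$. Otherwise the words first differ at some $s\le t$. Then $|\Delta|\ge\eta^s-N\eta^{s+1}\ge\eta^t/2$. ∎

**Step 3: the catalogue.** It consists of
$$
\begin{aligned}
\mathsf{Sum}:&\quad\textstyle\sum_j\lambda_j\ge\rho([n]),\\
\mathsf{Pin}(i,u):&\quad G_{i,u}(y)\le\rho_{n+1},\\
\mathsf{Cap}(i,u,j,I):&\quad\lambda_j\le\rho(I)+2\rho_{i+1}+G_{i,u}(y).
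\end{aligned}
$$
Here $i\in[n]$, $u$ is any word of length $t(i)$, $j\in[k]$, and $I\subseteq[i-1]$ has at most $r$ elements. There are at most $(en/r)^r=(ek/2)^r$ choices of $I$. Hence
$$|\mathcal G|+1\le2+nN^r\cdot2k\,(ek/2)^r=2+r(e/8)^r\,k^{3r+2}\le k^{3r+2}.\tag{2}$$

**Lemma 4.3 (What a lookup depends on).** The target satisfies $\mathsf{Sum}$. It satisfies $\mathsf{Pin}(i,u)$ if and only if $u=\kappa_i$. It satisfies $\mathsf{Cap}(i,u,j,I)$ if and only if $u\ne\kappa_i$ or $\rho(J)\le\rho(I)$, where $J=\{i'\le i:j_{i'}=j\}$.

*Proof.* $\mathsf{Sum}$ holds with equality, and the claim about pins is Lemma 4.2. If $u\ne\kappa_i$, the cap holds because $\lambda^\star_j<1\le G_{i,u}(y^\star)$.

Let $u=\kappa_i$. We have $\rho(J)\le\lambda_j^\star\le\rho(J)+2\rho_{i+1}$, so the cap holds if $\rho(J)\le\rho(I)$. Otherwise, since both numbers are integer multiples of $\rho_i$,
$$\lambda^\star_j\ge\rho(I)+\rho_i>\rho(I)+3\rho_{i+1}\ge\rho(I)+2\rho_{i+1}+G_{i,u}(y^\star).\qquad∎$$

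**Step 4: the oracle.** During stage $i$, write
$$I_j=\{i'<i:j_{i'}=j\},\qquad C_j=\mathsf{Cap}(i,\kappa_i,j,I_j).$$
By Lemma 4.3, the target satisfies $C_j$ exactly when $j\ne j_i$.

The list $\mathcal L$ starts as $\{\mathsf{Sum}\}$. When stage $i$ begins, the oracle discloses $a_i$ and lets $A$ be the set of eligible coordinates. It adds $\mathsf{Pin}(i,\kappa_i)$ to $\mathcal L$, along with $C_j$ for each $j\notin A$. When stage $i$ ends, it discloses $j_i$. It gives up when stage $n$ ends.

There are two kinds of steps. A "yes" outcome is a hit, and a "no" outcome is a miss.

- A *winner step* on $j\in A$ discloses whether $j=j_i$. A hit ends the stage. A miss removes $j$ from $A$ and adds $C_j$ to $\mathcal L$.
- A *key step* on $(f,v)$, where $i<f\le\min\{i+K,n\}$, discloses whether $a_f=v$. A hit ends stages $i,\dots,f-1$ in turn, so that stage $f$ begins.

A stage also ends once it has had $k/4$ misses, counting both kinds.

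> **Algorithm 2: Answering a query.** Repeat until the query is answered, where $i$ is the current stage.
>
> 1. *Proposal $y$.* If $y$ violates a member of $\mathcal L$, return the first such member. Otherwise take a winner step on the smallest $j\in A$ for which $y$ violates $C_j$.
> 2. *Lookup whose answer is determined by the disclosed information.* Give that answer.
> 3. *Any other lookup of $\mathsf{Cap}(i,u,j,I)$.* Take a winner step on $j$.
> 4. *Any other lookup of a pin or cap with stage $i'>i$ and word $u$.* Let $f$ be the first stage after $i$ with $c(f)=c(i')$. Take a key step on $(f,u_{t(f)})$.

**Lemma 4.4.** Algorithm 2 is well defined and its answers are valid. Against any deterministic algorithm making at most $Q$ queries, the oracle gives up with probability at most $32Q/(k^2r)$.

*Proof.* **The oracle can always proceed.** The target satisfies $\mathcal L$ by Lemma 4.3. Suppose that $y$ satisfies $\mathcal L$ and every $C_j$. Then $\mathsf{Pin}(i,\kappa_i)$ gives
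$$\sum_j\lambda_j\le\rho([i-1])+3k\rho_{i+1}<\rho([i]),$$
contradicting $\mathsf{Sum}$. So a proposal satisfying $\mathcal L$ violates some $C_j$. This $j$ lies in $A$, since all other $C_j$ belong to $\mathcal L$.

By Lemma 4.3, line 2 covers $\mathsf{Sum}$, all inequalities of earlier stages, the pins of stage $i$, and the caps of stage $i$ with $j\notin A$. Hence $j\in A$ in line 3, and the four cases are exhaustive. In line 4 we have $f\le\min\{i+K,i'\}$, so the letter $u_{t(f)}$ exists.

**A miss is the last step of its query.** In line 1, a miss adds an inequality that $y$ violates. In line 3, it determines the set $J$ of Lemma 4.3. In line 4, it shows that $u\ne\kappa_{i'}$, which determines the answer by the same lemma.

**Hits are rare.** All queries and all choices of the oracle are functions of the disclosed information. That information consists of $j_1,\dots,j_{i-1}$, the letters $a_1,\dots,a_i$, and some excluded values for $j_i$ and for later letters. Conditioned on it, $j_i$ is uniform on $A$, and each later letter is uniform on its remaining values.

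We have $|A|>k/2-k/4$, so a winner step is a hit with probability at most $4/k$. Such a hit ends one stage.

A letter $a_f$ is tested only during stages $f-K,\dots,f-1$. At most $K\cdot k/4=k^2/8$ of its $N=k^2/4$ values are therefore excluded. A key step is thus a hit with probability at most $8/k^2$, and such a hit ends at most $K=k/2$ stages.

**Counting stages.** Let $S$ be the number of steps. Each is a miss with conditional probability at least $1/2$, and there are at most $Q$ misses. Lemma A.3 gives $\mathbb E[S]\le2Q$.

For either kind of step, the conditional expected number of stages ended by a hit is at most $4/k$. At most $4S/k$ further stages end through misses. The expected number of ended stages is therefore at most $8\mathbb E[S]/k\le16Q/k$. Markov's inequality with $n=kr/2$ gives the bound. ∎

*Proof of Theorem 4.1.* Let $k$ be the largest multiple of four with $2k+1\le d$, so that $k\ge\max\{8,d/5\}$. Let
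$$r=\Big\lfloor\frac{\log_d m-2}{3}\Big\rfloor\ge1.$$
Then $k^{3r+2}\le m$ and $\log_dm<3r+5\le8r$. By (2) and Lemmas 2.1 and 4.4, success probability $2/3$ requires
$$Q\ge\frac{k^2r}{48}\ge\frac{d^2\log m}{9600\log d}.\qquad∎$$

### 4.2 Algorithm with Membership Queries

The matching algorithm is the greedy halving strategy of [Heg95], specialized to halfspaces.

**Theorem 4.5 ([Heg95]).**
$$\mathsf{MEQ}(d,m)\le1+\frac{2d(d+1)\log(m+1)}{\log(d+1)}.$$

*Proof.* The learner works in rounds. Let $V$ be the version space at the start of a round, and let $g$ be its majority labeling. If $g$ is a halfspace labeling, the learner proposes it. It then either succeeds or discards at least half of $V$.

Otherwise, Lemma A.1 gives a set $B$ of at most $d+1$ points on which no halfspace agrees with $g$. The learner asks for the labels of $B$ one at a time. It always chooses a point on which the most surviving members of $V$ disagree with $g$. It stops at the first label that differs from $g$, say after $s\le d+1$ queries.

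Let $D_1,\dots,D_s$ be the sets of survivors that disagreed with $g$ at the successive points. They are disjoint, their sizes are nonincreasing, and $|D_1|\le|V|/2$. The new version space is $D_s$, so its size is at most $|V|/\max\{2,s\}$.

In either case, an unsuccessful round with $s$ queries lowers $\log|V|$ by at least
$$\log\max\{2,s\}\ge s\cdot\frac{\log(d+1)}{2(d+1)}.$$
This is immediate for $s\le2$, and for $s\ge3$ it holds because $(\log s)/s$ is decreasing. Initially $\log|V|\le d\log(m+1)$ by Lemma A.2, and the bound follows. ∎

## References

- [AD17] D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.
- [Ang88] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
- [BCGS02] J. L. Balcázar, J. Castro, D. Guijarro and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science* 288, 2002.
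- [BKM25] A. Basu, P. Kerger and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.
- [BKMS19] M. Braverman, G. Kol, S. Moran and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.
- [CGJS22] D. Chakrabarty, A. Graur, H. Jiang and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022.
- [EK17] E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. arXiv:1710.05422.
- [Heg95] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- [HKLM20] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380.
- [HLM21] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. arXiv:2102.01646.
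- [HPBFZ26] M. Haghifam, K. K. Patel, A. Blum, G. Fanti and J. Ziani. Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599.
- [HPRW96] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM* 43, 1996.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
- [MT92] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning* 9, 1992.
- [MT94] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, Vol. I, MIT Press, 1994.
- [NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## A Helper Lemmas

**Lemma A.1 (Helly's theorem for labeled points).** Let $T$ be a finite set of labeled points in $\mathbb R^d$. If every subset of at most $d+1$ of them agrees with some $h_w$, then all of $T$ agrees with some $h_w$.

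This is Helly's theorem applied to the convex sets $\{w\in\mathbb R^d:h_w(x)=\sigma\}$ for $(x,\sigma)\in T$.

**Lemma A.2 (Sauer–Shelah).** The class $\{h_w:w\in\mathbb R^d\}$ has VC dimension $d$. It therefore induces at most $\sum_{i\le d}\binom mi\le(m+1)^d$ labelings on $m$ points.

**Lemma A.3 (Wald's inequality).** Consider a process with a bounded random number $S$ of steps, where the history before step $s$ determines whether that step occurs. Suppose step $s$ produces a bounded value $Z_s$ whose conditional mean, given that history, is at most $\alpha$. Then
$$\mathbb E\sum_{s\le S}Z_s\le\alpha\,\mathbb E[S].$$
The same holds with both inequalities reversed.

*Proof.* Conditioning on the history gives $\mathbb E[Z_s\mathbf 1\{S\ge s\}]\le\alpha\Pr[S\ge s]$. Sum over $s$. The reversed case is identical. ∎
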